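\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The Pass Complexity of Uniformly Sampled Block Methods for Separable Saddle Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Pass Complexity of Uniformly Sampled Block Methods}
\institute{}
\maketitle

\begin{abstract}
The AdaSPDC method of Zhu and Storkey draws dual blocks uniformly and puts all of its adaptivity into the update. We ask how far this design can go. Suppose that the update may be arbitrary, and that there are $n$ blocks of fixed dimension $q$. How many passes are needed, if the dependence on accuracy and conditioning must be polylogarithmic? We prove that the answer is $n^{1/6+o(1)}$ for $q=3$ and $n^{1/4+o(1)}$ for $q=4$. For $q\ge5$ the exponent lies between $\frac12-\frac1q$ and $\frac12-\frac1{2q-2}$. Thus the $\sqrt n$ bound of interior point methods can be beaten in every fixed dimension, and its exponent is optimal in the limit of large blocks. All bounds count oracle calls, not arithmetic.
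\end{abstract}

\section{Introduction}
A separable convex-concave saddle point (Sep-CCSP) problem has the form
\begin{equation}
\min_{x\in\R^d}\max_{y}\; g(x)+\frac1n\sum_{i=1}^n\big(\ip{x}{A_iy_i}-\phi_i^*(y_i)\big),\qquad A_i\in\R^{d\times q_i}.
\end{equation}
Here $g$ is $\lambda$-strongly convex, each $\phi_i^*$ is $\gamma$-strongly convex, and all functions are closed and proper. Maximizing over $y$ gives the regularized empirical risk
\[
J(x)=g(x)+\frac1n\sum_{i=1}^n\phi_i(A_i^Tx)
\]
of a linear predictor with $q_i$ outputs and $(1/\gamma)$-smooth losses. Let $x^\star$ be its minimizer, $R=\max_i\|A_i\|_2$ and $\kappa=\max\{1,R^2/(\lambda\gamma)\}$.

With uniform sampling, SPDC \cite{zx} needs about $1+\sqrt{\kappa/n}$ passes, up to logarithms. One way to improve on this is to change the sampling. Importance sampling replaces the largest norm by the average \cite{aqry,cers}. If blocks are chosen according to earlier oracle answers, the polynomial dependence on conditioning disappears altogether \cite{dong}. AdaSPDC \cite{zs} takes the other way. It keeps uniform sampling, adapts the update, and extends SPDC from single coordinates to blocks.

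We study the best that this second way can achieve when the update is unrestricted. Theorems~\ref{th:up} and~\ref{th:low} show that the number of passes is a power of $n$ which depends on the block dimension:
\begin{center}
\begin{tabular}{c|c|c|c}
\hline
Block dimension & $\;q=3\;$ & $\;q=4\;$ & $q\ge5$\\ \hline
Exponent in the upper bound & $1/6$ & $1/4$ & $\;1/2-1/(2q-2)\;$\\
Exponent in the lower bound & $1/6$ & $1/4$ & $1/2-1/q$\\ \hline
\end{tabular}
\end{center}
The best published upper bound that we know has exponent $1/2$. We know of no published polynomial lower bound for blocks of fixed dimension with known $A_i$.

Section~2 defines the model. Section~3 gives the method and compares it with earlier work. Section~4 constructs hard instances, and Section~5 concludes. Proofs are in the Appendix.

\section{A Framework for Uniformly Sampled Block Methods}
AdaSPDC uses a loss only through the proximal map of $\phi_i^*$, and only when block $i$ is drawn. We keep this restriction and drop all others. Write $|\cdot|$ for the standard Euclidean norm.

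A \emph{uniformly sampled method} knows $g$, all $A_i$, $\lambda$, $\gamma$, and a point $x^0$ with a bound $|x^0-x^\star|\le r_0$. In each iteration an index $i$ is drawn uniformly and independently. The method then makes one \emph{query}: it obtains the value and gradient of $\phi_i$, or a proximal step of $\phi_i$ or $\phi_i^*$, at a point and stepsize of its choice. It may use any amount of randomness, memory and computation. A \emph{pass} is $n$ iterations. The goal is an \emph{$\epsilon$-solution}, meaning a point $\hat x$ with $|\hat x-x^\star|\le\epsilon r_0$, where $0<\epsilon<1$.

A \emph{round} consists of one query to every block. By the coupon collector bound, $U$ rounds can be simulated in $O(U\log(2nU))$ passes with probability $0.95$. We therefore describe our method in rounds.

\section{Adaptive Surveying of the Blocks}
Fix $q\ge3$, and pad smaller blocks so that all $q_i=q$. In a first round, find the tangent to each $\phi_i$ at $A_i^Tx^0$ and move it into $g$. After translation and scaling we may assume that $x^0=0$, $r_0=1$ and $\|A_i\|_2\le1$, that $g$ is $(1/\kappa)$-strongly convex, and that each $\phi_i$ is $1$-smooth with value and gradient zero at the origin. An \emph{instance} $a=(\phi^a_1,\dots,\phi^a_n)$ is a tuple of such losses whose minimizer satisfies $|x^a|\le1$.

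\paragraph{Conflicts.} Put $k=q+2$, $z_i^a=A_i^Tx^a$, $y_i^a=\nabla\phi_i^a(z_i^a)$, and
\[
X_i^a=\big(1,z_i^a,\phi_i^a(z_i^a)\big),\quad Y_i^a=\big((\phi_i^a)^*(y_i^a),-y_i^a,1\big),\quad d_i(a,b)=\ip{X_i^a}{Y_i^b}.
\]
Both vectors lie in $\R^k$ and have length between $1$ and $2$. If two instances share the $i$th loss, then $d_i(a,b)\ge0$ by Fenchel's inequality. We call $d_i^-=\max\{-d_i,0\}$ their \emph{conflict} at block $i$, and write $M=\sum_id_i^-$.

We have $d_i(a,b)+d_i(b,a)=\ip{z_i^a-z_i^b}{y_i^a-y_i^b}$ and $-\frac1n\sum_iA_iy_i^a\in\partial g(x^a)$. Strong monotonicity of $\partial g$ gives
\begin{equation}\label{eq:mono}
\sum_i\big(d_i(a,b)+d_i(b,a)\big)\le-\frac n\kappa|x^a-x^b|^2 .
\end{equation}
So it suffices to make the conflicts small among instances that remain possible.

The method will maintain a distribution $\nu$ on instances, which starts as a prior and is conditioned on what is observed. The minimax theorem will remove the need for a prior. Unless stated otherwise, $\E$ averages over independent $a,b\sim\nu$.

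\paragraph{Parameters.} Let $\beta=2/(q-2)$ and
\[
\alpha_q=\tfrac12-\tfrac1q\quad(q=3,4),\qquad \alpha_q=\tfrac12-\tfrac1{2q-2}\quad(q\ge5).
\]
For a small constant $c_0$ and a large constant $C_0$, set
\[
\zeta=\frac{c_0\epsilon^2}{n\kappa},\qquad K=\lceil C_0\log(1/\zeta)\rceil,\qquad T=\lceil K^7n^{\alpha_q}\rceil,\qquad \rho=\frac{4^{-k}}{200}.
\]
In the upper bound, implied constants depend only on $q$.

\paragraph{Frames.} A \emph{frame} is a Euclidean norm $\|\cdot\|$ on $\R^k$ within a factor $2^{O(K)}$ of $|\cdot|$. Its dual norm is $\|\cdot\|_*$. Each block has its own frame. With $e_1,\dots,e_k$ the standard basis, define
\[
\mu_i=\E\|X_i^a\|+\zeta\sum_j\|e_j\|,\qquad s_i=\E\|Y_i^a\|_*,\qquad \ell_i(a)=s_i\|X_i^a\|+\mu_i\|Y_i^a\|_* .
\]
The frame \emph{fits} if
\begin{equation}\label{eq:fit}
\mu_i\|v\|_*\le4^k\Big(\E|\ip{X_i^a}{v}|+\zeta\sum_j|v_j|\Big)\qquad\text{for all }v\in\R^k.
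\end{equation}
If some $v$ with $\|v\|_*=1$ violates this, we \emph{dilate} the frame, replacing $\|X\|^2$ by
\begin{equation}\label{eq:dil}
\tfrac1{16}\big(\|X\|^2+(16^k-1)\ip Xv^2\big).
\end{equation}

\paragraph{Anchors and surveys.} For a loss $\phi$ let
\begin{align*}
\mathcal P(\phi)&=\{(1,z,f):|z|\le1,\ f\ge\phi(z)\},\\
\mathcal Q(\phi)&=\{Y\in\R^k: Y_k=1,\ \ip XY\ge0\text{ for all }X\in\mathcal P(\phi)\}.
\end{align*}
Then $X_i^a\in\mathcal P(\phi_i^a)$ and $Y_i^a\in\mathcal Q(\phi_i^a)$. Lemma~\ref{lem:survey} in the Appendix supplies two subroutines.

The first makes $K^{O(1)}$ queries and returns \emph{anchors} $P\in\mathcal P(\phi_i)$ and $Q\in\mathcal Q(\phi_i)$, with $\|P\|$ and $\|Q\|_*$ at most twice their least possible values.

The second is a \emph{survey} of accuracy $\eta$. It makes $K^{O(1)}\eta^{-1/\beta}$ queries and returns a record. Any two instances with the same anchors and record satisfy
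\begin{equation}\label{eq:survey}
\begin{split}
d_i^-(a,b)\le{}&\eta\,(\|X_i^a\|+\|P\|)(\|Y_i^b\|_*+\|Q\|_*)\\
&+\rho\,\big(\ip{X_i^a}{Q}+\ip{P}{Y_i^b}+\ip PQ\big).
\end{split}
\end{equation}
A survey may use a different frame from the one that produced the anchors. A \emph{tick} is a fixed number $K^{O(1)}$ of rounds, chosen so that $t$ ticks suffice to find anchors and complete a survey of accuracy $t^{-\beta}$.

\paragraph{Epochs.} An epoch at \emph{level} $\Delta$ starts with nonnegative functions $c_i,u_i$ such that, on the support of $\nu$,
\begin{equation}\label{eq:inv}
\begin{gathered}
d_i^-(a,b)\le c_i(a)+c_i(b)+u_i(a)u_i(b),\\
\sum_i\E c_i\le T\Delta/K^3,\qquad \sum_i\E u_i\le T\sqrt\Delta/K^3 .
\end{gathered}
\end{equation}
For $q\le4$ we always have $u_i=0$. The \emph{age} $t_i$ of a block is the number of ticks since its frame was last set or changed. Put $\pi_i=1/(1+t_i)$ and $\mathcal C(a)=\sum_i\pi_ic_i(a)$. The epoch waits until
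\begin{equation}\label{eq:stop}
\E\,\mathcal C\le\Delta,\qquad \sum_i\pi_i\E u_i\le\sqrt\Delta,\qquad \sum_i\pi_i\le K^3n/T .
\end{equation}
It then performs one long survey. When $q\le4$, it first conditions $\nu$ on
\begin{equation}\label{eq:G}
G=\{a:\mathcal C(a)+\ell(a)\le K\Delta\},\qquad \ell=\sum_i\ell_i .
\end{equation}
Writing $\E'$ for expectation after this conditioning, it uses for the long survey the frame $\|\cdot\|'$ defined by
\begin{equation}\label{eq:second}
(\|v\|_*')^2=\E'\ip{X_i^a}{v}^2+\mu_i^2\|v\|_*^2 .
\end{equation}
Here $\mu_i,s_i,\ell_i$ are frozen at the moment when (\ref{eq:stop}) holds. Algorithm~\ref{alg} lists the steps.

\begin{algorithm}[t]
\caption{Adaptive surveying, given a prior $\nu$}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\Delta=2n$, $c_i=2$ and $u_i=0$.
\LOOP
\STATE Reset every frame to $|\cdot|$, and dilate it until it fits.
\WHILE{(\ref{eq:stop}) fails}
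\STATE Run one tick. From age $0$ onwards, each block finds anchors and then performs successive surveys of accuracy $t^{-\beta}$, for $t=1,2,4,\dots$
\STATE Condition $\nu$ on all completed outputs. Dilate each frame until it fits. A block whose frame changes returns to age $0$.
\ENDWHILE
\STATE If $\Delta<2n\zeta$, return $\E x^a$, rounded to a fixed finite $\epsilon/2$-net of the unit ball.
\STATE If $q\le4$, condition $\nu$ on (\ref{eq:G}) and pass to the frames (\ref{eq:second}), keeping ages and anchors.
\STATE Survey all blocks of positive age with accuracy $T^{-\beta}$, and condition $\nu$ on the records.
\STATE Halve $\Delta$, and renew $c_i,u_i$ as in Step 4 of the proof of Theorem~\ref{th:up}.
\ENDLOOP
\end{algorithmic}
The method gives up if a block needs more than $K$ dilations in an epoch, if (\ref{eq:stop}) fails $T$ times in an epoch, if an output has $\nu$-probability zero, or if (\ref{eq:inv}) fails at the start of an epoch.
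\end{algorithm}

\subsection{Convergence Analysis}
\begin{theorem}\label{th:up}
Fix $q\ge3$. There is a uniformly sampled method which, for every Sep-CCSP problem with all $q_i\le q$, returns an $\epsilon$-solution with probability at least $2/3$ after
\[
O\big(n^{\alpha_q}\log^{O(1)}(2n\kappa/\epsilon)\big)
\]
passes. It queries only values and gradients.
\end{theorem}

Two facts drive the proof. First, the anchor terms in (\ref{eq:survey}) let a survey work in slices of codimension two. This reduces its cost from $\eta^{-q/2}$ to $\eta^{-(q-2)/2}$. Second, a block changes its frame only logarithmically often. At a typical tick, therefore, only about a $1/T$ share of the conflict bound in (\ref{eq:inv}) matters. For $q\le4$ the long survey then multiplies this share by about $\eta\sqrt n$. Balancing $T\approx\eta\sqrt n$ against $\eta=T^{-\beta}$ gives the exponent $\frac12-\frac1q$.

\subsection{More Comparison with Earlier Work}
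The closest work is by Dong, Jiang, Lee, Padmanabhan and Ye \cite{dong}. They minimize a sum of Lipschitz convex functions, of $d_i$ coordinates each, with $O(m\log(m/\epsilon))$ subgradient queries, where $m=\sum_id_i$. Ghadiri et al.\ \cite{gh} give a weighted version. Both methods choose the next component from earlier answers, and Theorem~\ref{th:low} shows that uniform sampling cannot match them in our setting. When every block is queried in every round, interior point methods \cite{nn} need about $\sqrt n$ rounds; see \cite[Section 1.2]{dong}. For the special case of submodular components of bounded size, polylogarithmically many rounds suffice \cite{ax}.

Ignoring logarithms, Theorem~\ref{th:up} improves on the interior point bound for every fixed $q$, and on SPDC when $\kappa>n^{1+2\alpha_q}$. The known polynomial lower bounds for parallel optimization \cite{nem,bjlls} and for finite sums \cite{ws} hide information in components of high dimension, so they do not apply here.

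Several of our tools are borrowed. The survey adapts Dudley's approximation of convex bodies \cite{dud}. Fitting frames are akin to Forster's normalization \cite{for}, and (\ref{eq:dil}) is a space dilation \cite{shor}. Proving an upper bound through priors and minimax is a known strategy, used for example in \cite{bdkp}. The lower bound uses pointer chasing \cite{nw1}, polynomial designs \cite{nw2} and polynomial secret sharing \cite{sha}.

\section{Hard Instances}
\begin{theorem}\label{th:low}
Fix $q\ge3$ and $\alpha<\frac12-\frac1q$. For all large $n$ there are a regularizer $g$, matrices $A_i$ with $q$ columns, a starting bound $(x^0,r_0)$ and a distribution of losses, with $R=\gamma=1$ and $\lambda=n^{-8}$, such that the following holds. Every uniformly sampled method that makes at most $n^\alpha$ passes returns an $n^{-2}$-solution with probability $o(1)$.
\end{theorem}

The minimizer will encode a chain of $L$ keys, each of which says where the next one is stored. Convexity lets a method mix false chains, and a mixture gains slack wherever a false chain crosses the true one. The main task is to keep such crossings rare. We do so with keys that change on $h$ different time scales.

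Fix a large integer $h$. Let $B$ be a large power of two, $L=B^h$ and $N=BL$. In the lower bound, implied constants may depend on $q$ and $h$.

\subsection{The Losses}
Choose unit vectors $w_{j,b}\in\R^{q-1}$, for $j\in\{1,\dots,N\}$ and $b\in\{0,1\}$. We require that $|w_{j,0}-w_{j,1}|=\delta$, and that vectors with different $j$ are more than $2\delta$ apart. Packing the sphere allows $\delta=\Theta(N^{-1/(q-2)})$. Define
\[
v_{j,b}=(1,w_{j,b}),\qquad f_{j,b}(s,w)=(1-\delta^2/2)\,s-\ip{w_{j,1-b}}{w}.
\]
These linear functionals have norm at most $\sqrt2$, and
\begin{equation}\label{eq:f}
f_{j,b}(v_{j,b})=0,\qquad f_{j,b}(v_{j,1-b})=-\delta^2/2,\qquad f_{j,b}(v_{j',b'})\le2 .
\end{equation}
Let $\mathcal K_0=\{(s,w):|w|\le s\}$. Block $i$ holds $N$ hidden bits $b_{ij}$, and its loss is
\[
\phi_i=\tfrac12\dist(\cdot,\mathcal K_i)^2,\qquad \mathcal K_i=\{v\in\mathcal K_0: f_{j,b_{ij}}(v)\ge0\text{ for all }j\}.
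\]
This loss is convex and $1$-smooth, so $\gamma=1$.

\subsection{The Chain and the Regularizer}
Let $p=2^r$ be the least power of two with $p\ge B^2/\delta^2$. Fix a constant integer $e$ with $B^e\ge(Np)^{2h^2}$. Choose distinct polynomials $\chi_1,\dots,\chi_N$ over $\F_p$, of degree at most $e$ and with zero constant term.

A \emph{plane} is a copy of $\F_p^2$ with $r$ blocks at each point. Its \emph{curves} are the $Np$ graphs of $\chi_j+c$ with $c\in\F_p$, and $j$ is the \emph{type} of the curve. Each point lies on one curve of each type. Distinct curves share at most $e$ points.

Every curve in every plane receives a \emph{word}, which is an independent uniformly random polynomial $\varphi$ over $\F_p$ of degree below $p/2$. If the curve has type $j$, then the $r$ bits of $\varphi(\xi)$ are the bits $b_{ij}$ of the $r$ blocks at its point with abscissa $\xi$.

There are $2h$ planes for each \emph{step} $t\in\{0,\dots,L-1\}$ and each \emph{region} in $\F_B^{h-1}$. A \emph{key} is a string of $2h\log_2(Np)$ bits, read as a choice of one curve in each of $2h$ planes. The \emph{share} of a word is the key formed by the first $2h\log_2(Np)$ bits of its top $p/4$ coefficients.

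For $1\le j\le h$, a \emph{$j$-segment} is an interval of $B^{h-j}$ steps starting at a multiple of $B^{h-j}$. Let $t(j)$ be the start of the $j$-segment containing $t$. Given keys $\sigma_0,\sigma_1,\dots$, the \emph{state} at step $t$ is
\[
(\sigma_{t(1)},\dots,\sigma_{t(h)}),\qquad\text{where }t(h)=t.
\]
The state determines a region as follows. For each $j<h$, fix an injection from $j$-tuples of keys to polynomials over $\F_B$ of degree at most $e$. Apply it to the first $j$ entries of the state. Evaluate the result at the position, numbered by $\F_B$, of the $(j+1)$-segment of $t$ within its $j$-segment. This value is coordinate $j$ of the region.

A \emph{transcript} $\omega$ claims $2h$ words at each step. Starting from $\sigma_0=0$, the state at step $t$ selects a region, and $\sigma_t$ selects a curve in each of its planes. The claimed words are assigned to these curves, and $\sigma_{t+1}$ is the exclusive or of their shares. Exactly one transcript $\omega^\star$ makes only true claims.

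Define $x^\omega\in(\R^q)^n$ as follows. If block $i$ lies on a selected curve of type $j$ and its claimed bit is $b$, then $x_i^\omega=v_{j,b}$. Otherwise $x_i^\omega=0$. Put $A_i^Tx=x_i$ and
\[
g(x)=\tfrac\lambda2|x|^2\ \text{ on }\ \operatorname{conv}\{x^\omega:\omega\text{ a transcript}\},\qquad g(x)=+\infty\ \text{ elsewhere}.
\]
This function does not depend on the hidden words. Take $x^0=0$ and $r_0=\sqrt{2n}$.

The construction uses $n_0=2hLB^{h-1}p^2r$ blocks. We take the largest $B$ with $n_0\le n/2$, and give the remaining blocks zero loss.

\emph{Remark.} A method that chooses its blocks can follow the true chain with $2hLpr=o(n)$ queries, since a query at $v_{j,0}$ reveals $b_{ij}$. The difficulty is therefore caused by the sampling.

\emph{Remark.} The matrices of the zero-loss blocks play no role, so we may give them norm $\sqrt{n\lambda\gamma}$. With one block per iteration, the contraction factor $\theta^t$ in \cite[Theorem 1]{zs} then equals $1-1/(2n)$ with probability at least $1/2$. That theorem would give an $n^{-2}$-solution in $O(\log n)$ passes, so it cannot hold as stated. Its proof treats sample-dependent parameters as constants when averaging over the sample. We do not use it.

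\section{Conclusion \& Future Work}
We determined the exponent of the pass complexity of uniformly sampled methods for blocks of dimension three and four, and showed that it is $\frac12-\Theta(1/q)$ in general. We did not close the gap for $q\ge5$. The sharper argument needs $\sum_{t\le T}t^{-\beta}$ to be at most polylogarithmic, which fails there.

Both bounds concern information. Our method comes from a minimax argument and has no running time guarantee, and our hard regularizer involves a polytope with exponentially many vertices. It would be interesting to obtain the same exponents with efficient computation, or with a quadratic regularizer.

\section*{Appendix: Proofs}
\subsection*{The Upper Bound}
Call a quantity \emph{moderate} if it is at most $2^{O(K)}$. We use the following consequence of the ellipsoid method \cite[Theorem 4.3.13]{gls}. Suppose that a convex body in fixed dimension has a weak membership oracle, a moderate outer radius, and a known inscribed ball of radius $2^{-O(K)}$. Then a convex function with a moderate Lipschitz constant can be minimized over it to accuracy $2^{-O(K)}$, using $K^{O(1)}$ approximate evaluations and membership tests. The cost is polynomial in the number of bits of accuracy, so a bounded number of such minimizations can be nested.

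\begin{lemma}\label{lem:survey}
For any frame, anchors can be found with $K^{O(1)}$ queries. For any frame, any moderate $P\in\mathcal P(\phi_i)$ and $Q\in\mathcal Q(\phi_i)$, and $2^{-O(K)}\le\eta\le1$, there is a survey with $K^{O(1)}\eta^{-(q-2)/2}$ queries that guarantees (\ref{eq:survey}). Both procedures are deterministic. They can be taken from a fixed finite family, with finitely many possible outputs.
\end{lemma}

\begin{proof}
Drop the index $i$. Membership in $\mathcal P(\phi)$ takes one query. A vector $(s,-y,1)$ is in $\mathcal Q(\phi)$ exactly when $s\ge\max_{|z|\le1}(\ip yz-\phi(z))$, which is a convex problem. So we can approximately minimize $\|\cdot\|$ over $\mathcal P(\phi)$ and $\|\cdot\|_*$ over $\mathcal Q(\phi)$, within a moderate ball. Round the results to a fine grid, raising $f$ and $s$ slightly to ensure membership. Both minima are at least $2^{-O(K)}$, because one coordinate equals $1$. The rounded points are therefore anchors. We build the survey in three steps.

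\emph{Step 1: one sublevel set.} Let $H:\R^{q-1}\to\R$ be convex and $1$-Lipschitz, and fix a level $\tau$. The Moreau envelope
\[
F(w)=\min_v\ \tfrac12|v-w|^2+\eta^{-1}\max\{H(v)-\tau,0\}
\]
is convex and $1$-smooth, and the minimizer is within $1/\eta$ of $w$. In a grid of mesh $\sqrt\eta$, only $O(\eta^{-(q-2)/2})$ cubes meet the sphere $|w|=2$. Record $F$ at their vertices, rounded with error at most $\eta$. On each cube, $F$ is within $O(\eta)$ of its multilinear interpolant. So if $H^a$ and $H^b$ have the same record, then $|F^a-F^b|=O(\eta)$ on the sphere. We claim that in this case
\begin{equation}\label{eq:level}
|v|\le1\text{ and }H^a(v)\le\tau\quad\Longrightarrow\quad H^b(v)\le\tau+O(\eta).
\end{equation}
Indeed, $F^b(w)\le\frac12|v-w|^2+O(\eta)\le C$ on the sphere, for a constant $C$. The minimizer defining $F^b(w)$ thus lies in the convex set $Z=\{H^b\le\tau+C\eta\}$. As $|v-w|\ge1$, we get $\dist(w,Z)\le|v-w|+O(\eta)$. If $v\notin Z$, follow the ray from the projection of $v$ onto $Z$ through $v$, and let $w$ be its point on the sphere beyond $v$. Then $\dist(w,Z)=|w-v|+\dist(v,Z)$. Hence $\dist(v,Z)=O(\eta)$, which proves (\ref{eq:level}).

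\emph{Step 2: slicing.} Now let $H:\R^q\to[0,\infty)$ be convex and $1$-Lipschitz, with $H(0)\le1$. Put $c=\rho/2$. Apply Step 1 on the hyperplane $u_1=0$ and on the hyperplanes $u_1=\pm(1-c)^j$ with $j\ge0$ and $(1-c)^j\ge\eta/2$. On each, use all levels $\tau=\eta(1+c)^j\le3$ with $j\ge0$. There are $O(K^2)$ combinations. If $H^a$ and $H^b$ have the same records, then for every $|u|\le1$ there is an $s\in[0,c]$ with
\begin{equation}\label{eq:slice}
H^b((1-s)u)\le(1+c)H^a((1-s)u)+O(\eta).
\end{equation}
To see this when $|u_1|\ge\eta$, choose $s$ so that $(1-s)u$ is on a listed hyperplane. Otherwise take $s=0$ and move to $u_1=0$, which changes both functions by at most $\eta$. Then apply (\ref{eq:level}) with the least listed level that is at least the value of $H^a$.

\emph{Step 3: the survey.} For each pair of moderate powers of two $\Xi\ge\|P\|$ and $\Sigma\ge2\|Q\|_*$, define, on vectors $X$ with first coordinate $1$,
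\[
H(X)=\max\{\ip{X}{Q-Y}:Y\in\mathcal Q(\phi),\ \|Y\|_*\le\Sigma\}.
\]
The feasible set contains a ball of radius $2^{-O(K)}$ near $Q$ in the hyperplane $Y_k=1$, so $H$ can be evaluated approximately. It is convex, nonnegative and $2\Sigma$-Lipschitz in the frame. On $\mathcal P(\phi)$ it satisfies $H(X)\le\ip XQ$.

The function $H$ does not depend on the last coordinate of $X$, because $Q_k=Y_k$. So $u\mapsto H(P+\Xi u)/(2\Xi\Sigma)$ is a function on the $q$-dimensional Euclidean space $\{u\in\R^k:u_1=0\}/\R e_k$, with the quotient norm. In orthonormal coordinates it satisfies the assumptions of Step 2. The survey consists of the records of Step 2 for all $O(K^2)$ pairs $(\Xi,\Sigma)$.

Let $a,b$ have the same record, and write $X=X^a$ and $Y=Y^b$. Choose $\Xi$ between one and two times $\|X\|+\|P\|$. Choose $\Sigma$ between two and four times $\|Y\|_*+\|Q\|_*$. By (\ref{eq:slice}), some point $X'=(1-s)X+sP\in\mathcal P(\phi^a)$ with $s\le c$ satisfies
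\[
\ip{X'}{Q-Y}\le H^b(X')\le(1+c)\ip{X'}{Q}+O(\eta)\,\Xi\Sigma .
\]
Rearranging gives
\[
-(1-s)\ip XY\le s\ip PY+c\ip{X'}{Q}+O(\eta)\,\Xi\Sigma .
\]
The pairings $\ip PY$, $\ip XQ$ and $\ip PQ$ are nonnegative, and $1-s\ge1/2$. This is (\ref{eq:survey}), once $\eta$ is reduced by a constant factor.

Finally, both procedures may first replace the frame by one within a factor $1.1$ from a fixed finite family. This affects only constants. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:up}]
Algorithm~\ref{alg} has $O(\log(1/\zeta))$ epochs of $O(T)$ ticks, which gives the stated number of passes.

Consider all deterministic strategies of this length that use the losses only through the procedures of Lemma~\ref{lem:survey}, and that output a point of the fixed net. There are finitely many. Instances fall into finitely many classes according to which strategies succeed on them. Suppose that for every finitely supported prior some strategy succeeds with probability at least $0.9$. Then, by the minimax theorem, a mixture of strategies does so on every instance. It therefore suffices to analyze Algorithm~\ref{alg} on an instance drawn from such a prior.

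We count it as a failure if the true instance is outside one of the sets $G$. Given the outputs and no failure so far, the law of the true instance is $\nu$. The invariant (\ref{eq:inv}) holds initially because $|d_i|\le4$. We show that each epoch fails with probability $O(1/K)$. Note that $\Delta\ge n\zeta$ in every epoch.

\emph{Step 1: frames change rarely.} A dilation preserves the determinant of the Gram matrix of the frame. Hadamard's inequality then gives $\prod_j\|e_j\|\ge1$, so $\mu_i\ge\zeta$. The dilated norm of $X$ is at most $\frac14(\|X\|+4^k|\ip Xv|)$. Since $v$ violates (\ref{eq:fit}), a dilation at least halves $\mu_i$. While the frame is fixed, $\mu_i$ is a martingale under the conditioning of $\nu$.

Thus, if $D_i$ counts the dilations in the epoch, $2^{D_i}\mu_i$ is a nonnegative supermartingale with initial value at most $3$. By the maximal inequality, some $D_i$ exceeds $K$ with probability at most $3n2^{-K}/\zeta\le1/K$. Otherwise all the norms stay within a factor $2^{O(K)}$ of $|\cdot|$, as frames must.

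\emph{Step 2: the waiting ends.} The age of a block restarts at most $K+1$ times. So the sum of $\pi_i$ over all tests of (\ref{eq:stop}) in the epoch is at most $(K+1)(1+\log T)=O(K^2)$. Each $\pi_i$ is determined by the outputs seen so far. By the tower property and (\ref{eq:inv}), the sum over these tests of
\[
\frac{\E\,\mathcal C}{\Delta}+\frac{\sum_i\pi_i\E u_i}{\sqrt\Delta}+\frac{T\sum_i\pi_i}{K^3n}
\]
has expectation $O(T/K)$. Each failed test contributes more than $1$. Hence $T$ failures have probability $O(1/K)$.

\emph{Step 3: when (\ref{eq:stop}) holds, $V:=\sum_i\mu_is_i=O(\Delta)$.} By (\ref{eq:mono}) and symmetry, $\sum_i\E d_i\le0$, and so $\sum_i\E|d_i|\le2\E M$. Averaging (\ref{eq:fit}) over $v=Y_i^b$ and summing over $i$ gives
\begin{equation}\label{eq:V}
V\le2\cdot4^k\,\E M+O(\Delta).
\end{equation}
A block of positive age has anchors. For every $a$ in the support of $\nu$ they satisfy $\|P\|\le2\|X_i^a\|$ and $\|Q\|_*\le2\|Y_i^a\|_*$. In particular $\|P\|\le2\mu_i$ and $\|Q\|_*\le2s_i$, and therefore
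\begin{equation}\label{eq:lin}
\ip{X_i^a}{Q}+\ip{P}{Y_i^b}+\ip PQ\le6\big(\ell_i(a)+\ell_i(b)\big).
\end{equation}
Such a block has completed a survey of accuracy at most $(t_i/4)^{-\beta}$. So, for a constant $C_1$,
\begin{equation}\label{eq:age}
d_i^-(a,b)\le C_1\pi_i^\beta\|X_i^a\|\|Y_i^b\|_*+6\rho\big(\ell_i(a)+\ell_i(b)\big).
\end{equation}
This holds trivially at age $0$ as well. Since $\E\ell\le2V$, the last terms in (\ref{eq:age}) contribute at most $24\rho V$ to $\E M$, and hence at most $V/4$ to the right side of (\ref{eq:V}).

Suppose that $q\ge5$. Call a block \emph{young} if $2\cdot4^kC_1\pi_i^\beta>1/4$. For the other blocks, the first terms in (\ref{eq:age}) contribute at most $V/4$ to the right side of (\ref{eq:V}). Young blocks have $\pi_i=\Omega(1)$, so (\ref{eq:inv}) and (\ref{eq:stop}) give
\[
\sum_{i\text{ young}}\E d_i^-\le2\sum_{i\text{ young}}\E c_i+\Big(\sum_{i\text{ young}}\E u_i\Big)^2=O(\Delta).
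\]
Thus $V\le V/2+O(\Delta)$.

Suppose that $q\le4$. Then $\pi_i^\beta\le\pi_i$ and $u_i=0$. Combine (\ref{eq:inv}) with (\ref{eq:age}), using $\min\{x+z,y\}\le\sqrt{xy}+z$, and apply the Cauchy--Schwarz inequality over $i$. With $W(a,b)=\sum_i\|X_i^a\|\|Y_i^b\|_*$, this yields
\begin{equation}\label{eq:cs}
M(a,b)\le\sqrt{C_1\big(\mathcal C(a)+\mathcal C(b)\big)W(a,b)}+6\rho\big(\ell(a)+\ell(b)\big).
\end{equation}
As $\E W\le V$, we get $V\le O(\sqrt{\Delta V})+V/4+O(\Delta)$. In both cases $V=O(\Delta)$.

\emph{Step 4: renewing the invariant.} Let $\eta=T^{-\beta}$. We define new functions $\tilde c_i,\tilde u_i$ before the long survey, so that the first line of (\ref{eq:inv}) holds after it. By Markov's inequality, observing the records increases $\sum_i\E\tilde c_i$ or $\sum_i\E\tilde u_i$ by more than a factor $K$ with probability at most $2/K$. It therefore suffices that, just before the survey,
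\begin{equation}\label{eq:goal}
\sum_i\E\tilde c_i=O(T\Delta/K^5),\qquad \sum_i\E\tilde u_i=O(T\sqrt\Delta/K^5).
\end{equation}
For large $K$, this gives (\ref{eq:inv}) at level $\Delta/2$.

\emph{Case $q\ge5$.} Put $\eta_i=\eta$ for blocks of positive age and $\eta_i=1$ for the others. Set
\[
\tilde c_i=\ell_i,\qquad \tilde u_i=3\sqrt{\eta_i/(\mu_is_i)}\;\ell_i .
\]
Then $\tilde u_i(a)\tilde u_i(b)\ge9\eta_i\|X_i^a\|\|Y_i^b\|_*$. The required bound on $d_i^-$ follows from (\ref{eq:survey}) and (\ref{eq:lin}), and is trivial at age $0$. By (\ref{eq:stop}), at most $K^3n/T\le K^3\eta n$ blocks have age $0$. Hence $\sum_i\E\tilde c_i=O(\Delta)$ and
\[
\sum_i\E\tilde u_i\le6\sum_i\sqrt{\eta_i\mu_is_i}=O\big(K^2\sqrt{\eta n\Delta}\big).
\]
Here $\alpha_q=1/(2+\beta)$, so $\sqrt{\eta n}\le n^{\alpha_q}\le T/K^7$. This proves (\ref{eq:goal}).

\emph{Case $q\le4$.} By (\ref{eq:stop}) and Step 3, $\nu(G)\ge1-O(1/K)\ge1/2$. Squaring (\ref{eq:cs}) on $G\times G$ gives $\E'M^2=O(K^2\Delta^2)$. By (\ref{eq:mono}), $\sum_i|d_i(a,b)|\le2M(a,b)+2M(b,a)$. Consequently
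\[
\sum_i\E'd_i^2=O(K^2\Delta^2).
\]
Consider a block of positive age. The Gram matrix of the dual norm (\ref{eq:second}) dominates $\E'X_i^a(X_i^a)^T$, so $\E'(\|X_i^a\|')^2\le k$. Also $\|P\|'\le\|P\|/\mu_i\le2$. Directly from (\ref{eq:second}) and $\|Q\|_*\le2s_i$,
\[
\E'(\|Y_i^a\|_*')^2\le\E'd_i^2+\E'\ell_i^2,\qquad (\|Q\|_*')^2\le4\E'\ell_i^2+4\mu_i^2s_i^2 .
\]
Define $\psi_i>0$ by $\psi_i^2=\E'(\|Y_i^a\|_*'+\|Q\|_*')^2$. Since $\ell\le K\Delta$ on $G$, we obtain $\sum_i\psi_i^2=O(K^2\Delta^2)$. Set $\tilde u_i=0$ and
\[
\tilde c_i(a)=\eta\psi_i\big(\|X_i^a\|'+\|P\|'\big)^2+\frac{\eta}{\psi_i}\big(\|Y_i^a\|_*'+\|Q\|_*'\big)^2+\ell_i(a).
\]
The required bound on $d_i^-$ follows from (\ref{eq:survey}) in the frame $\|\cdot\|'$, from (\ref{eq:lin}), and from the inequality of arithmetic and geometric means.

For blocks of age $0$, keep $\tilde c_i=c_i$ and $\tilde u_i=0$. These blocks have $\pi_i=1$, so their functions sum to at most $\mathcal C$. Altogether,
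\[
\sum_i\E'\tilde c_i=O\Big(\eta\sum_i\psi_i+\Delta\Big)=O\big(K(1+\eta\sqrt n)\Delta\big).
\]
Here $\alpha_q=1/(2+2\beta)$, so $\eta\sqrt n\le n^{\alpha_q}\le T/K^7$. This proves (\ref{eq:goal}) for the conditioned distribution.

\emph{Step 5: the output.} In the last epoch $\Delta<2n\zeta$. By (\ref{eq:mono}) and Step 3,
\[
\E|x^a-x^b|^2\le2\kappa V/n=O(c_0\epsilon^2).
\]
For small $c_0$, the mean $\E x^a$ is within $\epsilon/2$ of the true minimizer with probability at least $0.95$. For large $C_0$, the failure probabilities of all epochs sum to at most $0.05$. The success probability is thus at least $0.9$ in rounds, and at least $0.85$ after simulation by uniform sampling. \qed
\end{proof}

\subsection*{The Lower Bound}
We first show that a query reveals little, and that two chains cross rarely.

\begin{lemma}\label{lem:local}
We have $v_{j,b_{ij}}\in\mathcal K_i$ for all $j$. Every query to block $i$ can be answered by reading at most one bit $b_{ij}$, where $j$ depends only on the query point.
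\end{lemma}

\begin{proof}
If $0\ne(s,w)\in\mathcal K_0$ and $f_{j,b}(s,w)\le0$, then $|w/s-w_{j,1-b}|\le\delta$. So the sets
\[
U_j=\{v\in\mathcal K_0\setminus\{0\}:\min_bf_{j,b}(v)\le0\}
\]
are pairwise disjoint. Since $v_{j,b}\in U_j$, the first claim follows from (\ref{eq:f}).

Let $\Pi$ be the projection onto $\mathcal K_i$. At a point $v$, the value, gradient and proximal step of $\phi_i$ are determined by $\Pi v$. So is the proximal step of $\phi_i^*$, which is a multiple of $v-\Pi v$.

Let $v'$ be the projection of $v$ onto $\mathcal K_0$. If $v'$ is in no $U_j$, then $\Pi v=v'$. If $v'\in U_j$, read $b=b_{ij}$ and project $v$ onto $\mathcal K_0\cap\{f_{j,b}\ge0\}$. The result either equals $v'$ or satisfies $f_{j,b}=0$. In both cases it lies in $U_j\cup\{0\}$, so it satisfies all the other constraints and equals $\Pi v$. \qed
\end{proof}

\begin{lemma}\label{lem:cross}
Suppose that two key sequences have different states at every step of an interval $I$. Then they select the same region at no more than $2hBe^h$ steps of $I$.
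\end{lemma}

\begin{proof}
Split $I$ into at most $2hB$ segments, of levels $1,\dots,h$. At the start of a $j$-segment, entries $j,\dots,h$ of a state are all equal. So on a $j$-segment inside $I$, the two states differ in their first $j$ entries, and these entries are constant on the segment.

If $j<h$, coordinate $j$ of the two regions is then given by two distinct polynomials of degree at most $e$. It agrees on at most $e$ of the $(j+1)$-segments. By downward induction on $j$, the regions agree at no more than $e^{h-j}$ steps of the segment. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:low}]
\emph{Step 1: a solution identifies the true transcript.} Let $\Lambda(x)$ be the sum of $f_{j,b_{ij}}(x_i)$ over all blocks $i$ on the curves selected by $\omega^\star$, where $j$ is the type of the curve. Then $\Lambda(x^{\omega^\star})=0$. For $\omega\ne\omega^\star$, we bound the contribution of each step to $\Lambda(x^\omega)$ by (\ref{eq:f}).

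If the state of $\omega$ is the true one, the same curves are selected and the contribution is at most $0$. Call such a step an \emph{error} if some claimed word is false. Distinct words differ at more than $p/2$ points, so an error contributes at most $-\delta^2p/4\le-B^2/4$.

If the states differ, the contribution is zero unless the regions agree. If they agree, a plane with the same selected curve contributes at most $0$, and a plane with different curves contributes at most $2er$.

There is at least one error, and every maximal interval of differing states directly follows an error. By Lemma~\ref{lem:cross}, each such interval contributes $O(Br)=O(B\log B)$. Thus $\Lambda(x^\omega)\le-1$ for large $B$.

Write $x^\star$ as a convex combination of the $x^\omega$, with total weight $\xi$ on false transcripts. Each $f_{j,b_{ij}}$ is nonnegative on $\mathcal K_i$, so
\[
\xi\le-\Lambda(x^\star)\le\sqrt2\sum_{i\le n_0}\dist(x_i^\star,\mathcal K_i)\le2n\sqrt{J(x^\star)} .
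\]
By Lemma~\ref{lem:local}, all losses vanish at $x^{\omega^\star}$. Hence $J(x^\star)\le\lambda n=n^{-7}$, and
\[
|x^\star-x^{\omega^\star}|\le2r_0\xi=O(n^{-2}).
\]
Distinct transcripts give points at distance at least $\delta\ge1/n$, as one sees at their first differing claim. Since $n^{-2}r_0=o(1/n)$, the point $x^\omega$ nearest to any $n^{-2}$-solution is $x^{\omega^\star}$. Such a solution therefore determines the final key $\sigma_L$.

\emph{Step 2: the sample sequence.} Let $\tau=\lfloor n/(16r)\rfloor$. A curve has $pr$ blocks. By Chernoff's bound and a union bound, with probability $1-o(1)$ the first $L\tau$ draws have both of these properties:
\begin{itemize}
\item each block is drawn at most $2L$ times;
\item in any $\tau$ consecutive iterations, the blocks of any one curve are drawn fewer than $p/8$ times.
\end{itemize}
Fix such a sequence, and fix the randomness of the method.

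\emph{Step 3: the chain is followed slowly.} By Lemma~\ref{lem:local}, each iteration reads at most one bit, which belongs to one curve. Call a curve \emph{marked} once it has received $p/8$ reads. A plane has $p^2r$ blocks, so at most $16Lpr$ of its $Np$ curves are ever marked. This is a fraction $16r/B$.

When a curve is about to receive its $(p/4)$th read, we \emph{open} it by revealing its whole word. This can only help the method. The values of a word at up to $p/4$ points are independent of its top $p/4$ coefficients. Any given history imposes separate conditions on the separate words. Hence, given the history, the shares of the unopened curves are independent and uniform.

The \emph{frontier} is the first step whose true curves are not all open. Suppose that it is $t<L-1$, and that its last unopened true curve is about to be opened. Given the history, $\sigma_{t+1}$ is uniform. Take a union bound over the regions of step $t+1$. The probability that all $2h$ true curves of that step are already marked is at most $B^{h-1}(16r/B)^{2h}$. Summed over $t$, this is at most $(16r)^{2h}/B=o(1)$.

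Outside this event, the frontier always arrives at a step with an unmarked true curve. That curve cannot be opened during the next $\tau$ iterations. The same is true at step $0$. So after $L\tau$ iterations some true curve is still unopened, with probability $1-o(1)$.

Given a history with frontier $L-1$, the key $\sigma_L$ is uniform. If the frontier is earlier, we may further reveal the true words of the steps up to $L-2$, one step at a time. The same union bound shows that, except with probability $o(1)$, each new frontier has an unopened true curve, so $\sigma_L$ is again uniform. The method thus guesses $\sigma_L$ with probability $o(1)$. By Step 1, it returns an $n^{-2}$-solution with probability $o(1)$.

\emph{Step 4: counting.} Doubling $B$ changes $n_0$ by a bounded factor, so $n=\Theta(n_0)$. Since $p=\Theta(B^2(BL)^{2/(q-2)})$ and $r=O(\log B)$,
\[
n=O\big(L^{2+4/(q-2)}B^8\big)=O\big(L^{2q/(q-2)+8/h}\big).
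\]
The $L\tau$ iterations amount to $\Omega(L/\log n)$ passes. As $\alpha<(q-2)/(2q)$, this exceeds $n^\alpha$ when $h$ is a large enough constant and $n$ is large. \qed
\end{proof}

\end{document}
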